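\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ch}{\widehat{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\title{The limits of localized $L^k$-coverage control:\\ a threshold at $2\log n$ nats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L^k$-coverage guarantee of Lee and Ren bounds the $k$-th moment of the miscoverage rate under a random weight function. We ask how local the weights can be before distribution-free validity forces longer prediction sets. Fix $1<k<\infty$, and let the weights come from an arbitrary known kernel that releases a summary $Z$ of the test feature $X$. At every distribution whose real outcome has a conditional density and a finite mean, we determine the smallest expected length of a procedure that is valid for all distributions. The bounds match up to an arbitrarily small tolerance in level and length, and a tolerance-dependent factor in the sample size $n$. The answer is governed by the information density of $(X,Z)$. Conditioning on less than $2\log n$ nats costs nothing relative to an oracle, whereas conditioning on more costs as much as conditioning on the entire test point. By comparison, almost sure coverage given $Z$ produces infinite sets beyond $\log n+O(1)$ nats. The upper bound is attained by checking a working model with a statistic of pairs, and for bounded feature densities on a cube the model can be learned without smoothness assumptions. For outcomes within $n^{-1/4}$ of a standard Gaussian, we also show that the oracle length is attainable uniformly over all feature distributions if and only if every code with $n^{3/2}$ messages, sent through the kernel, has vanishing success probability.
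\end{abstract}

\section{Introduction}

Suppose we observe i.i.d.\ pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\X\times\R$ and must report a set $\ch(X_{n+1})$ for the outcome of a new point. Conformal prediction \citep{vovk2005} achieves
\[
\PP\{Y_{n+1}\notin\ch(X_{n+1})\}\le\alpha
\]
under every distribution. If the same bound is required conditionally on a continuous feature $X_{n+1}$, the expected length must be infinite \citep{vovk2012,lei2014}. Many relaxations lie between these two guarantees, and they typically condition on partial information about $X_{n+1}$, such as its bin or a noisy copy of it.

\citet{leeren2025} proposed to control the $L^k$-norm of the partially conditioned miscoverage rate. They constructed a valid procedure for a version of this target with an estimated normalization, and suggested that the target is close to the smallest attainable relaxation of conditional coverage. Validity alone cannot settle this, because $\ch\equiv\R$ is always valid. The underlying question is how much one can condition on while the sets stay short, and how long they must be otherwise.

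We answer this question for an arbitrary localization kernel. No geometry, smoothness or VC dimension enters the answer. What matters is the number of nats that the kernel reveals about the test feature.

\subsection{Notations}
We write $|A|$ for the Lebesgue measure of $A\subset\R$, $\tv$ for total variation distance, $\Phi$ for the standard normal distribution function, and $\U_T$ for the uniform distribution on $[-T,T]$. We set $\ell(u)=2\Phi^{-1}(1-u/2)$ and $0/0=0$. Logarithms are natural. All spaces are standard Borel, and all sets, functions and procedures are jointly measurable. The level $\alpha\in(0,1)$ and the real number $k\in(1,\infty)$ are fixed throughout.

\subsection{Problem setup}
A \emph{localizer} is a known function $K:\X\times\Z\to[0,\infty)$ with $\int K(x,z)\,\nu(dz)=1$ for all $x$, where $\nu$ is a $\sigma$-finite measure. To a test point $(X,Y)$ we attach a summary $Z$, drawn from the density $K(X,\cdot)$ independently of $Y$ given $X$. A \emph{rule} $C$ assigns a set $C(x)\subset\R$ to each $x$. Writing $I=\one\{Y\notin C(X)\}$, we define its risk under a distribution $Q$ of $(X,Y)$ as
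\[
R_Q(C)=\E_Q\big[\,\E_Q[I\mid Z]^k\,\big].
\]
A \emph{procedure} maps $n$ observations, and possibly independent randomness, to a rule $\ch$. It is \emph{valid} if
\begin{equation}\label{eq:valid}
\E_{Q^n}\big[R_Q(\ch)\big]\le\alpha^k\qquad\text{for every distribution $Q$ on $\X\times\R$.}
\end{equation}
Our object of study is
\[
L_n(P)=\inf\big\{\E_P|\ch(X_{n+1})|:\ \ch\text{ is valid}\big\}.
\]
The procedures in this infimum may be designed with $P$ in mind, but they must satisfy \eqref{eq:valid} for all $Q$. We call $P$ \emph{regular} if $Y$ has a Lebesgue density given $X$ and $\E_P|Y|<\infty$. Regularity is used to evaluate length, and never for validity.

\subsection{Overview of results and contributions}

\noindent\textbf{The optimal length for every localizer.}
For every regular $P$, Theorem~\ref{thm:main} places $L_n(P)$ between two values of an explicit oracle problem. The oracle conditions on $Z$ where the information density of $(X,Z)$ is below $2\log n+O(1)$, and on the whole test point elsewhere. Well below this threshold, knowing $P$ would not shorten the sets. Well above it, nothing improves on marginal coverage at level $1-\alpha^k$. The threshold is the same for every fixed $k>1$. It corresponds to $n^2$ equiprobable bins, or to bandwidth $n^{-2/d}$ for a feature density on $\R^d$.\\

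\noindent\textbf{A procedure that attains it.}
Algorithm~\ref{alg:main} is valid in finite samples, with exact normalization. It uses only pairs of observations, whatever the value of $k$. When the features have a bounded density on $[0,1]^d$, a fully data-driven version asymptotically attains the oracle bound for any threshold $2\log n-\omega(1)$ and any fixed slack in the level (Theorem~\ref{thm:adapt}).\\

\noindent\textbf{The cost of an arbitrary feature distribution.}
Suppose the outcome is within $n^{-\gamma}$ of a standard Gaussian, and short sets are required for all feature distributions at once. Theorem~\ref{thm:free} shows that the threshold becomes $\min\{1+2\gamma,3/2\}\log n$, now measured by the number of messages that $K$ can transmit. The condition is necessary and sufficient for $\gamma\ge1/4$, and sharp in the exponent for $\gamma<1/4$.\\

\noindent\textbf{Prespecified weight functions.}
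The threshold $2\log n$ also appears when the distribution of the weight function is fixed in advance and the average weight is bounded (Theorem~\ref{thm:prior}). Above it, the sets become unbounded with probability bounded away from zero, even for Gaussian outcomes.

\subsection{Related work}
The guarantee studied here is due to \citet{leeren2025}, following the second-moment coverage of \citet{lee2023} for repeated measurements. Conditioning on a random summary is due to \citet{hore2023}. Coverage over classes of sets or functions is treated by \citet{barber2021}, \citet{gibbs2025} and \citet{duchi2025}, with efficiency results for classes of dimension below $n$. \citet{conrad2026} and \citet{min2026} bound conditional miscoverage under regularity conditions, and the bounds of the former are driven by the local sample size $nh^d$. \citet{colombo2026} derives tail bounds from marginal coverage and sharpens them given a uniformly accurate estimate of the conditional coverage. \citet{tibshirani2026} revisit the impossibility of full conditioning through hypothesis testing. To our knowledge, no earlier work determines the optimal length under an $L^k$ constraint.

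The closest precedent is \citet{leebarber2021}. They show that confidence intervals for a conditional mean cannot shrink when the effective support size of $X$ exceeds $n^2$. They match this rate for nearly uniform discrete features by checking a hypothesized model on repeated feature values, and they suggest that averages over bins behave similarly. Both the scale $n^2$ and the strategy of checking a model come from that work. Here the features need not repeat, the weights may overlap arbitrarily, and we identify the limiting length itself, including in the regime between the two extremes.

Our main lower bound combines the sample--resample construction \citep{barber2020,angelopoulos2024} with threshold decoding from information theory; see \citet{han1993} for the information spectrum. The pair statistic is of the type used by \citet{gretton2012}. The exponent $3/2$ is that of closeness testing \citep{batu2013,chan2014}, and the loss under an inexact model parallels tolerant testing \citep{canonne2022}. The proof of Theorem~\ref{thm:free} borrows the heavy and light points of that literature, flattening \citep{diakonikolas2016}, moment matching \citep{wu2016}, and the coverage formulation of channel coding in \citet{barman2018}.

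\section{Inferential target}

\subsection{Background: function-weighted miscoverage}
For a weight $f\ge0$, \citet{leeren2025} consider $\bar\alpha(f)=\E[f(X)I]/\E[f(X)]$, with the fitted rule held fixed. They ask that $\|\bar\alpha(f)\|_k\le\alpha$, where the norm averages over the data and over a random $f$. Bayes' formula gives $\bar\alpha(f_z)=\E[I\mid Z=z]$ for $f_z=K(\cdot,z)$. Thus \eqref{eq:valid} is their exactly normalized target when $f=f_Z$ is generated from an unlabeled feature. A prespecified distribution of $f$ is treated in Section~\ref{sec:ext}.

\subsection{Measuring locality by information}
Under $P$, the summary has density $b_P(z)=\E_P[K(X,z)]$. The \emph{information density} is the random variable
\[
\imath=\log\frac{K(X,Z)}{b_P(Z)},
\]
whose mean is the mutual information of $X$ and $Z$. If $Z$ is one of $N$ equiprobable bins, then $\imath=\log N$.

As a benchmark, consider the almost sure guarantee of \citet{hore2023}, in which the set may also depend on $Z$. The contamination argument of \citet{vovk2012} and \citet{lei2014} limits it to $\log n+O(1)$ nats.

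\begin{proposition}\label{prop:as}
Suppose that $\PP_Q\{Y_{n+1}\notin\ch(X_{n+1},Z)\mid Z\}\le\alpha$ almost surely for every $Q$. Then, for every $P$,
\[
\PP_P\big\{|\ch(X_{n+1},Z)|=\infty\big\}\ge\frac{1-\alpha}{2}\,\PP_P\Big\{\imath\ge\log\frac{16n}{(1-\alpha)^2}\Big\}.
\]
\end{proposition}

\subsection{A family of oracles}
For $V\subset\X\times\Z$, let $\one_V$ denote the indicator of $(X,Z)\in V$, and define
\begin{equation}\label{eq:RV}
R_Q(C;V)=\E_Q\big[\one_V\,\E_Q[I\mid Z,\one_V]^k\big]+\E_Q\big[\one_{V^c}\,I\big].
\end{equation}
Since $I^k=I$, this is the risk for a finer summary, which reveals the entire test point when $(X,Z)\notin V$. For $0<M<\infty$ let $V_M=\{(x,z):K(x,z)\le Mb_P(z)\}$, which corresponds to the event $\imath\le\log M$. Set $V_0=\emptyset$ and $V_\infty=\X\times\Z$. The oracle lengths are
\[
\Lambda_M(a)=\inf\big\{\E_P|C(X)|:\ R_P(C;V_M)\le a\big\},\qquad a>0.
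\]
They are nonincreasing in $M$. At one end, $\Lambda_\infty(\alpha^k)$ is the best length when $L^k$-coverage is required under $P$ only. At the other, $\Lambda_0(\alpha^k)$ is the best length with marginal miscoverage $\alpha^k$. The latter is a trivial way to meet the guarantee, because $R_Q(C)\le\E_Q[I]$.

\section{Inference with optimal $L^k$-coverage control}

\subsection{A procedure based on pairs}
When $\imath$ is well above $\log n$, a typical neighborhood may contain no data, so its miscoverage rate cannot be estimated. We instead propose a value for every local rate, and check the proposals together on pairs of observations whose kernels overlap.

A \emph{proposal} consists of a rule $C$, a predicted miscoverage rate $g:\X\times\Z\to[0,1]$, a set $V\subset\X\times\Z$, and an envelope $\beta\ge0$ on $\Z$. We require
\[
K_V(x,z):=K(x,z)\one\{(x,z)\in V\}\le\beta(z),\qquad B:=\int\beta\,d\nu<\infty.
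\]
An observation $(X,Y)$ then defines a number $G\in[0,1]$ and a vector $\xi\in L^2(\nu)$:
\begin{equation}\label{eq:Gxi}
G=\int\big\{K_V(X,z)\,g(X,z)^k+K_{V^c}(X,z)\,I\big\}\,\nu(dz),\qquad
\xi(z)=\frac{K_V(X,z)\,\{I-g(X,z)\}}{\sqrt{\beta(z)}}.
\end{equation}
Note that $\|\xi\|^2\le\int K(X,z)\,\nu(dz)=1$. Given $m\ge2$ vectors $\xi_1,\dots,\xi_m$ and $\delta\in(0,1)$, put $\eta=8/(m\delta)$ and
\begin{equation}\label{eq:uhat}
U_r=\frac{1}{m(m-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle^r\quad(r=1,2),\qquad
\hat u=2|U_1|+\eta\sqrt{2U_2}+\eta^2.
\end{equation}

\begin{algorithm}[h]
\caption{$L^k$-coverage by checking a proposal}\label{alg:main}
\KwIn{Data of size $n\ge6$, localizer $K$, level $\alpha$, exponent $k$, and $\delta\in(0,\alpha^k/3)$.}
\smallskip
{\bf Step 1:} Form three disjoint subsamples of size $m=\lfloor n/3\rfloor$, and set $a=\alpha^k-3\delta$.

{\bf Step 2:} Construct any proposal $(C,g,V,\beta)$ from the first subsample.

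{\bf Step 3:} On the second subsample, compute $\hat R=\frac1m\sum_iG_i+\sqrt\eta+k\sqrt{B\hat u}$.

{\bf Step 4:} On the third subsample, let $q$ be the $\lfloor a(m+1)\rfloor$-th largest of the $|Y_i|$, with $q=\infty$ if $a(m+1)<1$.

\smallskip
\KwOut{$\ch=C$ if $\hat R\le a$, and $\ch\equiv[-q,q]$ otherwise.}
\end{algorithm}

\subsection{Theoretical guarantees}
The quality of the proposal affects the length of the output, but not its validity.

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg:main} is valid. Moreover, under any $P$ and conditionally on the proposal,
\begin{equation}\label{eq:tight}
\E(\hat R-\E_PG)_+\le2\sqrt\eta+k\sqrt{B\big(4u+2\eta\sqrt{\bar c}+\eta^2\big)},
\end{equation}
where $u=\|\E_P\xi\|^2$ and $\bar c=\int(\E_PK_V(X,z))^2/\beta(z)\,\nu(dz)$. If $a(m+1)\ge1$, then
\begin{equation}\label{eq:length}
\E_P|\ch(X_{n+1})|\le\E_P|C(X_{n+1})|+\frac{4\E_P|Y|}{a}\,\PP\{\hat R>a\}.
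\end{equation}
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $K$ be any localizer and let $P$ be regular. For $0<\epsilon<\alpha^k$, set $\kappa=2^{14}k^2\epsilon^{-5}$. Then
\[
\Lambda_{(\kappa n)^2}(\alpha^k+\epsilon)\ \le\ L_n(P)\ \le\ \Lambda_{(n/\kappa)^2}(\alpha^k-\epsilon)+\frac{8\epsilon\,\E_P|Y|}{\alpha^k},
\]
where the lower bound holds for all $n\ge1$ and the upper bound for all $n\ge\kappa$.
\end{theorem}

The factor $\kappa$ does not depend on $K$, $P$ or the feature space, so all three may vary with $n$.

\begin{corollary}\label{cor:limit}
Consider localizers $K_n$ and regular distributions $P_n$ with $\sup_n\E_{P_n}|Y|<\infty$. Compute $\imath_n$, $L_n$ and $\Lambda$ for the pair $(K_n,P_n)$. If
\begin{equation}\label{eq:window}
\PP\{|\imath_n-2\log n|\le t\}\to0\qquad\text{for every }t>0,
\end{equation}
then $L_n(P_n)=\Lambda_{n^2}(\alpha^k)+o(1)$. In particular,
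\[
L_n(P_n)=\begin{cases}
\Lambda_\infty(\alpha^k)+o(1)&\text{if }\imath_n-2\log n\to-\infty\text{ in probability},\\
\Lambda_0(\alpha^k)+o(1)&\text{if }\imath_n-2\log n\to+\infty\text{ in probability}.
\end{cases}
\]
\end{corollary}

All proofs are in Appendix~\ref{app:proofs}.

\begin{remark}[Origin of the threshold]
A sample of size $n$ cannot distinguish $P$ from a finite population of $N\gg n^2$ individuals drawn from $P$. In that population, $Z$ identifies the test individual, and hence its outcome, once $\imath$ is well above $\log N$. This produces the second term of \eqref{eq:RV}. The upper bound says that no other obstruction exists.
\end{remark}

\begin{remark}[Conditioning on the feature itself]
A procedure satisfying \eqref{eq:valid} with $Z=X$ is valid for every binning, by Jensen's inequality. If $P$ is regular and $P_X$ is nonatomic, we may take more than $(\kappa n)^2$ equiprobable bins and let $\epsilon\downarrow0$. The expected length is then at least $\Lambda_0(\alpha^k)$ for every $n$. This makes precise the difficulty of the unsmoothed target noted by \citet{leeren2025}.
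\end{remark}

\subsection{Choice of the proposal}
The upper bound of Theorem~\ref{thm:main} uses a proposal computed from $P$. For bounded feature densities, a histogram can take its place, however slowly the histogram converges.

\begin{theorem}\label{thm:adapt}
Let $\X=[0,1]^d$ with $d$ fixed. Let $K_n$ be any localizers, $0<M_n=o(n^2)$, and $0<\epsilon<\alpha^k$. There is one sequence of valid procedures such that, for every regular $P$ with a bounded feature density,
\[
\limsup_{n\to\infty}\big\{\E_P|\ch(X_{n+1})|-\Lambda_{M_n}(\alpha^k-\epsilon)\big\}\le0.
\]
\end{theorem}

Without any restriction on the feature distribution, the threshold moves. To describe it, define
\[
S(N)=\sup_{x_1,\dots,x_N\in\X}\ \frac1N\int\max_{j\le N}K(x_j,z)\,\nu(dz).
\]
This is the best probability of correctly decoding one of $N$ equally likely messages sent through $K$. We write $S_n$ for this quantity under $K_n$. For $\gamma\in(0,\infty]$, let $\mathcal P_n(\gamma)$ contain all $P$ with
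\[
\E_P|Y|\le1\qquad\text{and}\qquad\E_P\big[\tv(P_{Y\mid X},\mathcal N(0,1))^2\big]\le n^{-2\gamma}.
\]
Say that conditioning is \emph{free on $\mathcal P_n(\gamma)$} if some sequence of valid procedures satisfies
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n(\gamma)}\E_P|\ch(X_{n+1})|\le\ell(\alpha).
\]

\begin{theorem}\label{thm:free}
Let $K_n$ be any localizers.
\begin{enumerate}
\item[(a)] For $\gamma\ge1/4$, conditioning is free on $\mathcal P_n(\gamma)$ if and only if $S_n(\lceil n^{3/2}\rceil)\to0$.
\item[(b)] For $0<\gamma<1/4$, it is free if $S_n(\lceil n^{1+2\gamma}\rceil)\to0$, and only if $S_n(\lceil n^{1+2\gamma+\epsilon}\rceil)\to0$ for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

For example, $n^{7/4}$ bins cost nothing at any given feature distribution with standard Gaussian outcomes. Yet no valid procedure achieves this for all feature distributions at once.

\subsection{Extension}\label{sec:ext}
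Now let the weight be $f_z\ge0$, where $z$ is drawn from a prespecified probability measure $\nu$. In this subsection, validity means \eqref{eq:valid} with $R_Q$ replaced by
\[
R'_Q(C)=\int\Big(\frac{\E_Q[f_z(X)I]}{\E_Q[f_z(X)]}\Big)^k\nu(dz).
\]
Rescaling $f_z$ does not change this risk. We assume $0<\E_Pf_z(X)<\infty$ and normalize it to be $1$. The analogue of $\PP\{\imath>\log M\}$ is
\[
\theta(M)=\int\E_P\big[f_z(X)\one\{f_z(X)>M\}\big]\,\nu(dz).
\]

\begin{theorem}\label{thm:prior}
Let $P$, $\nu$ and the weights depend on $n$, with $\sup_x\int f_z(x)\,\nu(dz)\le\Gamma$ for a constant $\Gamma$.
\begin{enumerate}
\item[(a)] Suppose $\theta(cn^2)\to0$ for every $c>0$. For any rules $C_n$ with $\limsup_nR'_P(C_n)<\alpha^k$, there are valid procedures that output $C_n$ with $P$-probability tending to one.
\item[(b)] Suppose $\theta(cn^2)\to1$ for every $c>0$, and $Y\sim\mathcal N(0,1)$ independently of $X$ under $P$. Then all valid procedures satisfy $\liminf_n\PP_P\{|\ch(X_{n+1})|>t\}\ge(1-\alpha)/\Gamma$ for every $t<\infty$.
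\end{enumerate}
\end{theorem}

\section{Illustration with Gaussian noise}
With Gaussian noise, $\Lambda_\infty(\alpha^k)=\ell(\alpha)$ and $\Lambda_0(\alpha^k)=\ell(\alpha^k)$. For $\alpha=0.1$ and $k=2$, these lengths are $3.29$ and $5.15$. The transition between them can also be computed.

\begin{corollary}\label{cor:gauss}
Under $P_n$, let $Y\mid X\sim\mathcal N(\mu_n(X),1)$ with $\sup_n\E|\mu_n(X)|<\infty$, and use the localizer $K_n$.
\begin{enumerate}
\item[(a)] $L_{\lceil cn\rceil}(P_n)\to\ell(\alpha)$ for every $c>0$ if and only if $\imath_n-2\log n\to-\infty$ in probability.
\item[(b)] Suppose $\imath_n$ is independent of $X$, \eqref{eq:window} holds, and $\PP\{\imath_n>2\log n\}\to\theta$. Then $L_n(P_n)\to\ell(u)$, where $u\in(0,1)$ solves $(1-\theta)u^k+\theta u=\alpha^k$.
\end{enumerate}
\end{corollary}

\paragraph{Shrinking bandwidth.}
Let $X$ have a fixed density $p$ on $\R^d$, and let $Z=X+hW$, where $W$ is independent noise with density $\varphi$. Then $\imath=d\log(1/h)+\log\varphi(W)-\log b_P(Z)$. As $h\to0$, we have $b_P\to p$ in $L^1$, so the last two terms are bounded in probability. The optimal length therefore tends to $\ell(\alpha)$ if $n^2h^d\to\infty$, and to $\ell(\alpha^k)$ if $n^2h^d\to0$. The critical bandwidth is the square of the usual sample spacing $n^{-1/d}$.

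\paragraph{Growing dimension.}
Let $X$ be uniform on $\{0,1\}^d$, and form $Z$ by flipping each coordinate independently with a fixed probability $q\in(0,1/2)$. This is a Gaussian kernel restricted to the cube. Here $\imath$ is independent of $X$ and is a sum of $d$ i.i.d.\ terms with mean and variance
\[
\mathsf I=\log2+q\log q+(1-q)\log(1-q),\qquad\mathsf V=q(1-q)\log^2\frac{1-q}{q}.
\]
If $(d\,\mathsf I-2\log n)/\sqrt{d\,\mathsf V}\to t\in\R$, the central limit theorem shows that part (b) applies with $\theta=\Phi(t)$. This gives the entire transition curve.

\section{Discussion}
Replacing almost sure control by $L^k$-control doubles the information on which a distribution-free procedure can condition without losing efficiency, from at most $\log n$ to $2\log n$ nats. Lowering $k$ to any fixed value above one does not move this threshold. When little is known about the distribution, Theorem~\ref{thm:free} quantifies how much of the gain remains.

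Some questions are left open. We do not identify the exact limit when $\imath$ has mass within $O(1)$ of $2\log n$. The lower bound uses validity under feature distributions other than $P_X$, so it does not address guarantees restricted to a known $P_X$. Finally, the constants in Algorithm~\ref{alg:main} were chosen for simplicity, and we make no claim about its performance at moderate sample sizes.

\begin{thebibliography}{99}
\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024} A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.
\bibitem[Barber(2020)]{barber2020} R.~F. Barber. Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics}, 14(2), 2020.
\bibitem[Barber et~al.(2021)]{barber2021} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. The limits of distribution-free conditional predictive inference. \emph{Information and Inference}, 10(2), 2021.
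\bibitem[Barman and Fawzi(2018)]{barman2018} S.~Barman and O.~Fawzi. Algorithmic aspects of optimal channel coding. \emph{IEEE Transactions on Information Theory}, 64(2), 2018.
\bibitem[Batu et~al.(2013)]{batu2013} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White. Testing closeness of discrete distributions. \emph{Journal of the ACM}, 60(1), 2013.
\bibitem[Canonne et~al.(2022)]{canonne2022} C.~L. Canonne, A.~Jain, G.~Kamath, and J.~Li. The price of tolerance in distribution testing. In \emph{COLT}, 2022.
\bibitem[Chan et~al.(2014)]{chan2014} S.-O. Chan, I.~Diakonikolas, P.~Valiant, and G.~Valiant. Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}, 2014.
\bibitem[Colombo(2026)]{colombo2026} N.~Colombo. PAC-style bounds on the conditional validity of conformal predictors. arXiv:2611.33023, 2026.
\bibitem[Conrad et~al.(2026)]{conrad2026} A.~Conrad, R.~Isaev, D.~Belomestny, E.~Moulines, and S.~Samsonov. Beyond marginal validity: Finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.
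\bibitem[Diakonikolas and Kane(2016)]{diakonikolas2016} I.~Diakonikolas and D.~M. Kane. A new approach for testing properties of discrete distributions. In \emph{FOCS}, 2016.
\bibitem[Duchi(2025)]{duchi2025} J.~C. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.
\bibitem[Devroye and Gy\"orfi(1985)]{devroye1985} L.~Devroye and L.~Gy\"orfi. \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley, 1985.
\bibitem[Gibbs et~al.(2025)]{gibbs2025} I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es. Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society, Series B}, 2025.
\bibitem[Gretton et~al.(2012)]{gretton2012} A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13, 2012.
\bibitem[Han and Verd\'u(1993)]{han1993} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39(3), 1993.
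\bibitem[Hore and Barber(2023)]{hore2023} R.~Hore and R.~F. Barber. Conformal prediction with local weights: randomization enables local guarantees. arXiv:2310.07850, 2023.
\bibitem[Lee and Barber(2021)]{leebarber2021} Y.~Lee and R.~F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. In \emph{NeurIPS}, 2021.
\bibitem[Lee et~al.(2023)]{lee2023} Y.~Lee, R.~F. Barber, and R.~Willett. Distribution-free inference with hierarchical data. arXiv:2306.06342, 2023.
\bibitem[Lee and Ren(2025)]{leeren2025} Y.~Lee and Z.~Ren. Conditional predictive inference with $L^k$-coverage control. arXiv:2509.21691, 2025.
\bibitem[Lei and Wasserman(2014)]{lei2014} J.~Lei and L.~Wasserman. Distribution-free prediction bands for non-parametric regression. \emph{Journal of the Royal Statistical Society, Series B}, 76(1), 2014.
\bibitem[Min et~al.(2026)]{min2026} Y.~Min, L.~Peng, and C.~Zou. A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602, 2026.
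\bibitem[Tibshirani et~al.(2026)]{tibshirani2026} R.~J. Tibshirani, R.~F. Barber, and A.~Ramdas. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310, 2026.
\bibitem[Vovk(2012)]{vovk2012} V.~Vovk. Conditional validity of inductive conformal predictors. In \emph{Asian Conference on Machine Learning}, 2012.
\bibitem[Vovk et~al.(2005)]{vovk2005} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem[Wu and Yang(2016)]{wu2016} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62(6), 2016.
\end{thebibliography}

\appendix

\section{Auxiliary results}

For $u,v\in[0,1]$, let $\tau_v(u)=v^k+kv^{k-1}(u-v)$. By convexity, $1-k\le\tau_v(u)\le u^k$, with equality on the right when $v=u$. For a function $v:\Z\to[0,1]$, put
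\[
\Psi_v=\one_V\,\tau_{v(Z)}(I)+\one_{V^c}\,I\ \in[1-k,1].
\]
Since $\tau_v$ is affine, conditioning on $(Z,\one_V)$ gives
\begin{equation}\label{eq:dual}
R_Q(C;V)=\sup_v\E_Q\Psi_v.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $R_Q(C;V)$ is nonincreasing in $V$. In particular, $R_Q(C)\le R_Q(C;V)\le\E_QI$.
\item[(b)] $R_Q(C;V)$ changes by at most $k\Delta$ if $Q$ moves by $\Delta$ in total variation, or if $(I,\one_V)$ is altered on an event of probability $\Delta$.
\item[(c)] Let $P$ be regular and let $\ch$ be a random rule independent of $(X,Y,Z)$. There is a nonrandom rule with no larger expected length and with the same value of $\E_P\Psi_v$ for all $v$ and $V$.
\item[(d)] For regular $P$, the function $\Lambda_M$ is convex and nonincreasing, and $0\le\Lambda_M(a)\le2\E_P|Y|/a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from \eqref{eq:dual}, because $\tau_v(I)\le I$ and $\Psi_v$ lies in an interval of length $k$.

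For (c), $\E_P\Psi_v$ depends on $\ch$ only through the coverage $\int\PP\{y\in\ch(x)\}\,p(y\mid x)\,dy$, as a function of $x$. By the Neyman--Pearson lemma, the shortest randomized set with this coverage is a highest-density region of $p(\cdot\mid x)$. Ties can be broken by a cutoff in $y$. The density level and the cutoff are quantiles, so they are measurable in $x$.

For (d), convexity follows by applying (c) and \eqref{eq:dual} to a mixture of two rules. The interval $[-\E_P|Y|/a,\E_P|Y|/a]$ is feasible by (a) and Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:pairs}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ in the unit ball of a separable Hilbert space. Put $u=\|\E\xi_1\|^2$ and $c=\E\langle\xi_1,\xi_2\rangle^2$, and define $\hat u$ by \eqref{eq:uhat}. Then
\[
\PP\{u>\hat u\}\le2\delta\qquad\text{and}\qquad\E\hat u\le4u+2\eta\sqrt c+\eta^2.
\]
\end{lemma}

\begin{proof}
We have $\E U_1=u$ and $\E U_2=c$. The operator $\E[\xi_1\otimes\xi_1]$ has Hilbert--Schmidt norm $\sqrt c$, so $\E\langle\xi_1,\E\xi_2\rangle^2\le u\sqrt c$. With $\sigma=\sqrt c/m$, the variance formula for U-statistics gives
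\[
\operatorname{Var}(U_1)\le\frac{4u\sqrt c}{m}+\frac{2c}{m(m-1)}\le4u\sigma+4\sigma^2.
\]
By Chebyshev's inequality, with probability at least $1-\delta$,
\[
u-U_1\le2\sqrt{u\sigma/\delta}+2\sigma/\sqrt\delta\le u/2+4\sigma/\delta.
\]
On this event $u\le2U_1+\eta\sqrt c$.

Apply this conclusion to the vectors $\xi_i\otimes\xi_i$, using $\E\langle\xi_1,\xi_2\rangle^4\le c$. With probability at least $1-\delta$, we get $c\le2U_2+\eta\sqrt c$, and hence $\sqrt c\le\sqrt{2U_2}+\eta$. A union bound proves the first claim.

For the second claim, $\E|U_1|\le u+\sqrt{\operatorname{Var}(U_1)}\le2u+2\sigma$. Also $4\sigma\le\eta\sqrt c/2$ and $\E\sqrt{2U_2}\le\sqrt{2c}$. It remains to note that $1/2+\sqrt2\le2$.
\end{proof}

\section{Proof of Theorems}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:as}}
Fix $x$ and a positive integer $T$. Let $\rho=(1-\alpha)/(4n)$ and $Q=(1-\rho)P+\rho\,\delta_x\otimes\U_T$. The guarantee under $Q$ implies, for $\nu$-almost every $z$,
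\[
\rho K(x,z)\,\E_{Q^n}\big[1-\U_T(\ch(x,z))\big]\le\alpha\{\rho K(x,z)+b_P(z)\}.
\]
If $K(x,z)/b_P(z)\ge16n/(1-\alpha)^2$, the expectation is therefore at most $\alpha+(1-\alpha)/4$. Since $\tv(P^n,Q^n)\le(1-\alpha)/4$, we obtain $\E_{P^n}\U_T(\ch(x,z))\ge(1-\alpha)/2$. As $T\to\infty$, the $\U_T$-probability of any set of finite length tends to zero. Thus $|\ch(x,z)|=\infty$ with $P^n$-probability at least $(1-\alpha)/2$. Integrating over $(x,z)$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:alg}}
Condition on the proposal, fix $Q$, and let $\mathcal G=\sigma(Z,\one_V)$. Write $g=g(X,Z)$. The map $t\mapsto t^k$ is convex and $k$-Lipschitz on $[0,1]$, so
\[
\E[I\mid\mathcal G]^k\le\E[g^k\mid\mathcal G]+k\,\big|\E[I-g\mid\mathcal G]\big|.
\]
By the Cauchy--Schwarz inequality,
\[
\E\big[\one_V\,|\E[I-g\mid\mathcal G]|\big]=\int\sqrt{\beta(z)}\,|\E_Q\xi(z)|\,\nu(dz)\le\sqrt B\,\|\E_Q\xi\|.
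\]
Hence $R_Q(C)\le R_Q(C;V)\le\E_QG+k\sqrt B\,\|\E_Q\xi\|$. Chebyshev's inequality for the mean of the $G_i$, together with Lemma~\ref{lem:pairs}, gives $\PP\{R_Q(C)>\hat R\}\le3\delta$.

The interval $[-q,q]$ is independent of $\hat R$. It is a split conformal interval with marginal miscoverage at most $a$, so its expected risk is at most $a$. Therefore
\[
\E R_Q(\ch)\le a\,\PP\{\hat R\le a\}+3\delta+a\,\PP\{\hat R>a\}=\alpha^k.
\]
Next, $\E\langle\xi_1,\xi_2\rangle^2\le\E|\langle\xi_1,\xi_2\rangle|\le\bar c$, and the mean of the $G_i$ has standard deviation at most $\sqrt\eta$. Lemma~\ref{lem:pairs} and Jensen's inequality now give \eqref{eq:tight}. Finally, if $a(m+1)\ge1$, then $r=\lfloor a(m+1)\rfloor\ge am/2$ and $q\le\sum_i|Y_i|/r$. Thus $\E[2q]\le4\E_P|Y|/a$, which proves \eqref{eq:length}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Lower bound.}
Let $\ch$ be valid. Put $M=(\kappa n)^2$, $V=V_M$ and $N=\lceil\kappa n^2\rceil$, and fix $v:\Z\to[0,1]$. Draw a population $(X^j,Y^j)_{j\le N}$ i.i.d.\ from $P$, and let $Q$ be its empirical distribution. Draw independent uniform indices $J_1,\dots,J_{n+1}$. Fit $\ch$ on the individuals $J_1,\dots,J_n$, and use individual $J_{n+1}$ as the test point, with summary $Z$ and miscoverage indicator $I$. Given the population, this is an i.i.d.\ sample from $Q$.

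Define $H:\Z\to[0,1]$ as follows. If $(X^j,z)\notin V$ for some $j$, let $H(z)=\one\{Y^j\notin\ch(X^j)\}$ for the smallest such $j$. Otherwise let $H(z)=v(z)$. This function depends only on the population and on $\ch$. Applying \eqref{eq:dual} conditionally on these, with the set $\X\times\Z$, gives
\[
\E\,\tau_{H(Z)}(I)\le\E R_Q(\ch)\le\alpha^k.
\]

Given $J_{n+1}$, each $X^j$ with $j\ne J_{n+1}$ has law $P_X$ and is independent of $Z$. By Markov's inequality, $P_X\{K(X,z)>Mb_P(z)\}\le1/M$ for each $z$. So, outside an event of probability $N/M$, all these $j$ satisfy $(X^j,Z)\in V$. In that case $H(Z)=v(Z)$ if the test pair lies in $V$, and $H(Z)=I$ if it does not. Since $\tau_I(I)=I$, we then have $\tau_{H(Z)}(I)=\Psi_v$. It follows that
\[
\E\Psi_v\le\alpha^k+kN/M.
\]

The indices are distinct except with probability at most $\binom{n+1}{2}/N\le n^2/N$. When they are distinct, the $n+1$ selected individuals are i.i.d.\ from $P$. Hence, under i.i.d.\ sampling from $P$,
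\[
\E_P\Psi_v\le\alpha^k+k\Big(\frac NM+\frac{n^2}{N}\Big)\le\alpha^k+\frac{3k}{\kappa}\le\alpha^k+\epsilon.
\]
This holds for every $v$. By Lemma~\ref{lem:basic}(c) and \eqref{eq:dual}, there is a rule $C$ with $R_P(C;V_M)\le\alpha^k+\epsilon$ and $\E_P|C(X)|\le\E_P|\ch(X_{n+1})|$, as required.

\paragraph{Upper bound.}
Put $M=(n/\kappa)^2\ge1$, and let $C$ satisfy $R_P(C;V_M)\le\alpha^k-\epsilon$. Run Algorithm~\ref{alg:main} with $\delta=\epsilon/6$ and
\begin{equation}\label{eq:prop}
V=V_M,\qquad\beta=Mb_P,\qquad g(x,z)=\frac{\E_P[K_V(X,z)I]}{\E_P[K_V(X,z)]}.
\end{equation}
The procedure is valid. Under $P$, we have $\E_PG=R_P(C;V_M)$, $u=0$, $B=M$ and $\bar c\le1/M$. Since $m\ge n/4$,
\[
\eta\le\omega:=\eta\sqrt M\le\frac{192}{\kappa\epsilon}\le\frac{\epsilon^4}{64k^2}.
\]
The right side of \eqref{eq:tight} is thus at most $2\sqrt\omega+k\sqrt{3\omega}\le4k\sqrt\omega\le\epsilon^2/2$. As $a=\alpha^k-\epsilon/2\ge\E_PG+\epsilon/2$, Markov's inequality gives $\PP\{\hat R>a\}\le\epsilon$. Moreover $a\ge\alpha^k/2$ and $a(m+1)\ge\epsilon\kappa/6\ge1$. Apply \eqref{eq:length} and take the infimum over $C$. \qed

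\subsection{Proof of Corollaries~\ref{cor:limit} and~\ref{cor:gauss}}
Fix a small $\epsilon>0$. Under \eqref{eq:window}, the three sets $V_{(n/\kappa)^2}$, $V_{n^2}$ and $V_{(\kappa n)^2}$ differ by events of vanishing probability. Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}(b) give, for large $n$,
\[
\Lambda_{n^2}(\alpha^k+2\epsilon)\le L_n(P_n)\le\Lambda_{n^2}(\alpha^k-2\epsilon)+O(\epsilon).
\]
By Lemma~\ref{lem:basic}(d), the functions $\Lambda_M$ are convex and uniformly bounded near $\alpha^k$, and hence uniformly Lipschitz there. Letting $\epsilon\downarrow0$ proves the first claim of Corollary~\ref{cor:limit}. In the two special cases, the same argument applies with $V_\infty$ or $V_0$ in place of $V_{n^2}$.

For Corollary~\ref{cor:gauss}, note that $\ell$ is convex and strictly decreasing. A rule with marginal miscoverage $\bar u$ therefore has expected length at least $\ell(\bar u)$. Write $\vartheta=\PP(V^c)$, $u_1=\E[I\mid V]$ and $u_2=\E[I\mid V^c]$, so that $\bar u=(1-\vartheta)u_1+\vartheta u_2$. Jensen's inequality gives
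\begin{equation}\label{eq:two}
R_P(C;V)\ge(1-\vartheta)u_1^k+\vartheta u_2\ge\bar u^k.
\end{equation}
If $\one_V$ is independent of $X$, we may take $u_1=u_2=\bar u$. The first inequality is then an equality for the interval $\mu_n(x)\pm\ell(\bar u)/2$. This computes $\Lambda_0$, $\Lambda_\infty$ and, in the setting of (b), $\Lambda_{n^2}$. Corollary~\ref{cor:limit} now gives (b) and the sufficiency in (a).

For necessity, suppose $\PP\{\imath_n>2\log n-t\}\ge\vartheta_0>0$ along a subsequence. When $\vartheta\ge\vartheta_0$, the second inequality in \eqref{eq:two} is strict unless $\bar u\in\{0,1\}$. By compactness, there is $\epsilon\in(0,\alpha^k)$ such that $\vartheta\ge\vartheta_0$ and $(1-\vartheta)u_1^k+\vartheta u_2\le\alpha^k+\epsilon$ imply $\bar u\le\alpha-\epsilon$. Choose $c$ so that $(\kappa\lceil cn\rceil)^2\le e^{-t}n^2$ for large $n$. Theorem~\ref{thm:main} gives $L_{\lceil cn\rceil}(P_n)\ge\ell(\alpha-\epsilon)$ along the subsequence. \qed

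\subsection{Proof of Theorem~\ref{thm:adapt}}
Write $M=M_n$. From the first subsample, form the histogram $\hat P$ on $[0,1]^d\times\R$ with cells of side $1/\lceil m^{1/(d+2)}\rceil$. A histogram whose cell side tends to zero, while $m$ times its cell volume diverges, is $L^1$-consistent for every density \citep[Chapter 3]{devroye1985}. Thus $\Delta=\tv(\hat P,P)\to0$ in probability. On the same subsample let $T=\lceil\frac{4k}{\epsilon m}\sum_i|Y_i|\rceil$. This sequence is uniformly integrable.

Let $b_0(z)=\int_{[0,1]^d}K(x,z)\,dx$, and set
\[
V=\{K\le2Mb_{\hat P}\},\qquad\beta=2M(b_{\hat P}+b_0).
\]
Among rules contained in $[-T,T]$ with $R_{\hat P}(C;V)\le\alpha^k-\epsilon/2$, choose $C$ to minimize $\E_{\hat P}|C(X)|$ to within $1/n$. If there is no such rule, take $C\equiv[-T,T]$. The choice is measurable because $(\hat P,T)$ takes countably many values. Define $g$ as in \eqref{eq:prop}, with this $V$ and with $\hat P$ in place of $P$. Run Algorithm~\ref{alg:main} with $\delta=\epsilon/12$.

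\paragraph{Length of the proposal.}
Let $C^*$ attain $\Lambda_M(\alpha^k-\epsilon)$ to within $1/n$. Under $P$, the set $V_M\setminus V$ has probability at most
\[
\int b_P\one\{b_P>2b_{\hat P}\}\,d\nu\le2\int(b_P-b_{\hat P})_+\,d\nu\le2\Delta.
\]
By Lemma~\ref{lem:basic}(a,b), Markov's inequality and the law of large numbers,
\[
R_{\hat P}\big(C^*\cap[-T,T];V\big)\le\alpha^k-\epsilon+3k\Delta+\frac{k\,\E_P|Y|}{T}\le\alpha^k-\frac{3\epsilon}{4}+o_P(1).
\]
So the truncated rule is feasible with probability tending to one. On that event, the $P_X$-average length of $C$ is at most $\Lambda_M(\alpha^k-\epsilon)+2/n+4T\Delta$. It is always at most $2T$. Uniform integrability gives $\E_P|C(X_{n+1})|\le\Lambda_M(\alpha^k-\epsilon)+o(1)$.

\paragraph{Acceptance.}
On the same event, $\E_PG\le\E_{\hat P}G+\Delta\le\alpha^k-\epsilon/2+\Delta$. Let $\Gamma$ bound the feature density, and put $e(z)=\E_P[K_V(X,z)\{I-g(X,z)\}]$. Then $|e|\le b_P\le\Gamma b_0$. The corresponding expectation under $\hat P$ is zero, so $\int|e|\,d\nu\le2\Delta$. Therefore
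\[
B=4M,\qquad u=\int\frac{e^2}{\beta}\,d\nu\le\frac{\Gamma\Delta}{M},\qquad\bar c\le\frac{\Gamma}{2M}.
\]
Since $\eta=O(1/n)$ and $M=o(n^2)$, the right side of \eqref{eq:tight} tends to zero in probability. As $a=\alpha^k-\epsilon/4$, we get $\PP\{\hat R>a\}\to0$, and \eqref{eq:length} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:free}}
Given $x_1,\dots,x_N$, let $\Z_j$ be the set of $z$ for which $j$ is the smallest maximizer of $K(x_j,z)$. Then $\int\max_jK(x_j,\cdot)\,d\nu=\sum_j\int_{\Z_j}K(x_j,\cdot)\,d\nu$. Dropping the smallest summand shows that $S$ is nonincreasing.

\paragraph{Sufficiency.}
Let $N=\lceil n^{\min\{1+2\gamma,3/2\}}\rceil$, and suppose $s=S_n(N)\to0$. Choose $x_1,\dots,x_N$ so that $\phi=\max_jK(x_j,\cdot)$ has integral at least $(N-1)s$. Adding any point $x$ to this list shows that
\[
\int(K(x,\cdot)-\phi)_+\,d\nu\le(N+1)s-(N-1)s=2s.
\]
Let $V=\{K\le2\phi\}$. Since $K\le2(K-\phi)$ on $V^c$, we have $\PP(V^c)\le4s$ for every feature distribution. Using the features $X_1',\dots,X_m'$ of the first subsample, put
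\[
\beta=2\phi+\sum_{i=1}^mK_V(X_i',\cdot),\qquad\text{so that }B\le2Ns+m.
\]
Write $b_V(z)=\E_PK_V(X,z)$, and let $X_0'$ be a further independent feature. Because $2\phi\ge K_V(X_0',\cdot)$, exchangeability gives
\begin{equation}\label{eq:flat}
\E\frac{b_V(z)}{\beta(z)}\le\E\frac{K_V(X_0',z)}{\sum_{i=0}^mK_V(X_i',z)}\le\frac1m.
\end{equation}

Fix $\alpha'\in(0,\alpha)$ and $\delta>0$ with $\alpha'^k<\alpha^k-3\delta$. Let $C$ be the centered interval of length $\ell(\alpha')$, and let $g\equiv\alpha'$. For $P\in\mathcal P_n(\gamma)$, the function $r(x)=\E_P[I\mid X=x]-\alpha'$ satisfies $\E_Pr(X)^2\le n^{-2\gamma}$. By the Cauchy--Schwarz inequality,
\[
u\le\int\frac{b_V(z)}{\beta(z)}\,\E_P[K_V(X,z)r(X)^2]\,\nu(dz).
\]
So \eqref{eq:flat} yields $\E u\le n^{-2\gamma}/m$ and $\E\bar c\le1/m$. Uniformly over the class,
\[
\E\big[B(4u+2\eta\sqrt{\bar c}+\eta^2)\big]=O\big((Ns+n)(n^{-1-2\gamma}+n^{-3/2})\big)=O(s+n/N)\to0.
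\]
Also $\E_PG\le\alpha'^k+4s$. By \eqref{eq:tight} and \eqref{eq:length}, the expected length is at most $\ell(\alpha')+o(1)$ uniformly. Let $\alpha'\uparrow\alpha$ slowly enough.

\paragraph{Necessity.}
We treat two cases together:
\[
\text{Case 1: }N=\lceil n^{3/2}\rceil;\qquad\text{Case 2: }\gamma<1/4\text{ and }N=\lceil n^{1+2\gamma+3\epsilon}\rceil\text{ for some }\epsilon>0.
\]
Suppose $\ch$ witnesses that conditioning is free, but $S_n(N)\not\to0$. Along a subsequence, there are points $x_1,\dots,x_N$ with $N^{-1}\sum_j\int_{\Z_j}K(x_j,\cdot)\,d\nu\ge s$, for a constant $s>0$. Let $F$ be the standard normal distribution, $\varphi$ its density, and $A$ the centered interval of length $\ell(\alpha)$.

\medskip\noindent\emph{Step 1: the output is close to $A$.}
Let $t$ be the value of $\varphi$ at the endpoints of $A$. For every set $D\subset\R$,
\[
\int_{D\triangle A}|\varphi-t|\,dy=t(|D|-|A|)-(F(D)-F(A)).
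\]
Take $D=\ch(X_{n+1})$ under $P\in\mathcal P_n(\gamma)$. Validity implies marginal coverage, so $\E F(D)\ge1-\alpha-n^{-\gamma}$. Thus the expectation of the display tends to zero uniformly. For any $\rho>0$,
\[
F(D\triangle A)\le F\{|\varphi-t|\le\rho\}+\rho^{-1}\int_{D\triangle A}|\varphi-t|\,dy.
\]
Let $n\to\infty$ and then $\rho\downarrow0$. Replacing $F$ by $P_{Y\mid X}$ costs at most $n^{-\gamma}$, so
\begin{equation}\label{eq:close}
\sup_{P\in\mathcal P_n(\gamma)}\PP_P\{Y_{n+1}\in\ch(X_{n+1})\triangle A\}\to0.
\end{equation}

\medskip\noindent\emph{Step 2: two priors.}
Let $F_0=F(\cdot\mid A)$ and $F_1=F(\cdot\mid A^c)$. For weights $w_j=(w_{j0},w_{j1})\in[0,\infty)^2$ with total sum $W$, define
\[
P_w=\frac1W\sum_{j\le N}\delta_{x_j}\otimes(w_{j0}F_0+w_{j1}F_1).
\]
With $\lambda=2n/N$, draw the $w_j$ i.i.d.\ from one of
\[
\Pi_0=(1-p)\,\delta_{(\lambda(1-\alpha),\lambda\alpha)}+p\,\pi_0,\qquad
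\Pi_1=(1-p)\big\{(1-\alpha)\delta_{(\lambda,0)}+\alpha\,\delta_{(0,\lambda)}\big\}+p\,\pi_1.
\]
Call $j$ \emph{heavy} if it is drawn from $\pi_0$ or $\pi_1$, and \emph{light} otherwise.

In Case 1, take $p=n/N$ and $\pi_0=\pi_1=\delta_{(1-\alpha,\alpha)}$. Then $W/n\to3$ in probability. Under $\Pi_0$, the outcome has law $F$ independently of $X$, so $P_w\in\mathcal P_n(\gamma)$.

In Case 2, take $p=n^{1-2\gamma}/N$ and $\rho=n^{-\epsilon}$, so that $\lambda\le\rho$ for large $n$. Let $\pi_0$ be uniform on $[0,\rho]^2$, and let $\pi_1(dw)=\{1+\psi(w/\rho)\}\pi_0(dw)$. Here $\psi$ is the polynomial of degree at most $L$ for which $\Pi_0$ and $\Pi_1$ have equal moments of total degree at most $L$. The integer $L$ is fixed so that $N\rho^{L+1}\to0$. Such a $\psi$ exists because the Gram matrix of the monomials on $[0,1]^2$ is invertible. The moments of the light parts agree in degrees $0$ and $1$, and differ by at most $\lambda^i$ in degree $i\ge2$. Hence
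\[
\sup_{[0,1]^2}|\psi|=O\big(\lambda^2/(p\rho^2)\big)=O(n^{-\epsilon}),
\]
and $\pi_1$ is a probability measure for large $n$. Under either prior, the expected total heavy weight is at most $2\rho n^{1-2\gamma}$, and $W/n\to2$ in probability. With probability tending to one, the heavy indices therefore carry mass at most $n^{-2\gamma}$. Under $\Pi_0$ and for large $n$, this implies $P_w\in\mathcal P_n(\gamma)$.

\medskip\noindent\emph{Step 3: the priors cannot be separated.}
Consider independent Poisson counts with means $w_{j0},w_{j1}$. Under each prior, the pairs of counts are i.i.d.\ over $j$.

In Case 1, let $\underline\alpha=\min\{\alpha,1-\alpha\}$, and consider a pair $(i_0,i_1)$ with $i=i_0+i_1$. Its probability under $\Pi_0$ is at least $pe^{-1}\underline\alpha^i/(i_0!\,i_1!)$. Its probabilities under the two priors agree if $i\le1$, and differ by at most $\lambda^i/(i_0!\,i_1!)$ otherwise. The $\chi^2$-divergence for one index is thus at most
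\[
\frac ep\sum_{i\ge2}\frac{(2\lambda^2/\underline\alpha)^i}{i!}=O(\lambda^4/p)=O(1/N).
\]
Consequently, the likelihood ratio of all the counts has a bounded second moment under $\Pi_0$.

In Case 2, expand each Poisson probability as a power series in $w_j\in[0,\rho]^2$. Summed over all pairs of counts, the terms of total degree $i$ have absolute sum at most $(4\rho)^i/i!$. The terms of degree at most $L$ cancel between the priors. The laws of all the counts are therefore within $O(N\rho^{L+1})=o(1)$ in total variation.

In both cases, a randomized event of the counts with vanishing probability under $\Pi_0$ also has vanishing probability under $\Pi_1$. The total count exceeds $n$ with probability tending to one. On that event, order the counted items at random, keep the first $n+1$, and give an item of type $(j,i)$ the feature $x_j$ and an outcome drawn from $F_i$. Given $w$, this is an i.i.d.\ sample from $P_w$. By Step 2, the event in \eqref{eq:close} has vanishing probability under $\Pi_0$, and hence under $\Pi_1$. Validity and Lemma~\ref{lem:basic}(b) give
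\begin{equation}\label{eq:contra}
\E_{\Pi_1}R_{P_w}(A)\le\alpha^k+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: the rule $A$ violates \eqref{eq:contra}.}
Generate the light weights under $\Pi_1$ as $(\lambda(1-\sigma_j),\lambda\sigma_j)$, with $\sigma_1,\dots,\sigma_N$ i.i.d.\ Bernoulli$(\alpha)$. Let $J$ be the index of a test point from $P_w$. Put $I=\one\{Y\notin A\}$ and $\bar\alpha=\E[I\mid Z,w,\sigma]$, so that $\E\bar\alpha^k=\E_{\Pi_1}R_{P_w}(A)$. In both cases $\E\bar\alpha=\alpha+o(1)$. Also $\PP\{J\text{ is light}\}$ tends to $2/3$ or to $1$, and by symmetry $J$ is uniform given that it is light.

Let $H=\sigma_j-\alpha$ on the event $Z\in\Z_j$. The vector $\sigma$ is independent of $J$, $Z$ and the set of heavy indices, taken together. If $J$ is light then $I=\sigma_J$, and if $J$ is heavy then $I$ does not involve $\sigma$. Thus, for large $n$,
\[
\E|\bar\alpha-\alpha|\ge\E[(I-\alpha)H]=\alpha(1-\alpha)\,\PP\{J\text{ is light},\ Z\in\Z_J\}\ge\alpha(1-\alpha)s/2.
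\]
The ratio $\{y^k-\tau_\alpha(y)\}/(y-\alpha)^2$ extends to a positive continuous function on $[0,1]$, with minimum $c_0>0$. Therefore
\[
\E\bar\alpha^k\ge\alpha^k+c_0\{\alpha(1-\alpha)s/2\}^2-o(1),
\]
which contradicts \eqref{eq:contra}. \qed

\subsection{Proof of Theorem~\ref{thm:prior}}

\paragraph{Part (a).}
Choose $1\le M=o(n^2)$ with $\theta(M)\to0$, and write $C=C_n$. Let $a_Q(z)=\E_Q[f_z(X)I]$ and $b_Q(z)=\E_Qf_z(X)$, so that $b_P=1$. Since $a_Q\le b_Q$, we have $|a_Q/b_Q-a_P|\le|a_Q-a_P|+|b_Q-b_P|$.

Put $f^M_z=f_z\one\{f_z\le M\}$ and $t(x)=\int(f_z-f_z^M)(x)\,\nu(dz)$. Then $0\le t\le\Gamma$ and $\E_Pt(X)=\theta(M)$. For $e\in\{I,1\}$, define $\zeta_e\in L^2(\nu)$ by $\zeta_e(z)=f_z^M(X)e-\E_P[f_z^M(X)e]$. For every $Q$,
\[
R'_Q(C)\le R'_P(C)+k\sum_{e\in\{I,1\}}\big\{\E_Qt(X)+\theta(M)+\|\E_Q\zeta_e\|\big\}.
\]
Since $\int f_z^M(x)^2\,\nu(dz)\le M\Gamma$, the vector $\zeta_e/(2\sqrt{M\Gamma})$ lies in the unit ball. Compute $\hat u_e$ from these vectors by \eqref{eq:uhat}, with $m=n$ and a fixed $\delta$ such that $\limsup_nR'_P(C)<\alpha^k-5\delta$. In the last display, replace $\E_Qt(X)$ by its sample mean plus $\Gamma\sqrt\eta$, and $\|\E_Q\zeta_e\|$ by $\sqrt{4M\Gamma\hat u_e}$. By Chebyshev's inequality and Lemma~\ref{lem:pairs}, the resulting statistic $\hat R'$ bounds $R'_Q(C)$ with probability at least $1-5\delta$. It is therefore valid to output $C$ when $\hat R'\le\alpha^k-5\delta$, and $\R$ otherwise.

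Under $P$, the vector $\zeta_e$ is centered. Its covariance is dominated by the second-moment operator of the uncentered vector. The squared Hilbert--Schmidt norm of that operator is at most
\[
\E\langle f^M(X),f^M(X')\rangle^2\le M\Gamma\,\E\langle f^M(X),f^M(X')\rangle\le M\Gamma,
\]
where $X'$ is an independent copy of $X$. Lemma~\ref{lem:pairs} gives $\E[4M\Gamma\hat u_e]\le2\eta\sqrt{M\Gamma}+4\eta^2M\Gamma\to0$. Hence $\hat R'=R'_P(C)+o_P(1)$, and $C$ is returned with probability tending to one.

\paragraph{Part (b).}
Choose $M$ with $M/n^2\to\infty$ and $\theta(M)\to1$, and let $N=\lceil n\sqrt M\rceil$. Fix $T>0$, and write $\mathcal N(0,1)=\rho\,\U_T+(1-\rho)F'$ for some $\rho\in(0,1)$ and some distribution $F'$. Let $\hat P_N$ be the empirical distribution of $N$ draws from $P_X\otimes F'$, and put
\[
Q=\rho\,P_X\otimes\U_T+(1-\rho)\hat P_N.
\]
Replacing repeated individuals by fresh draws shows that the unconditional law of $n$ draws from $Q$ is within $n^2/N=o(1)$ of $P^n$ in total variation.

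For the fitted rule, let $a(z)=\E_{P_X\otimes\U_T}[f_z(X)I]\in[0,1]$ and $\hat b(z)=\E_{\hat P_N}f_z(X)$. Then
\[
\frac{\E_Q[f_z(X)I]}{\E_Qf_z(X)}\ge\frac{\rho\,a(z)}{\rho+\hat b(z)}\ge a(z)-\min\{1,\hat b(z)/\rho\}.
\]
For each $z$, the probability that some individual has $f_z>M$ is at most $N/M$. Hence
\[
\E\int\min\{1,\hat b/\rho\}\,d\nu\le\frac NM+\frac{1-\theta(M)}{\rho}\to0.
\]
Validity and Jensen's inequality now give $\E_{P^n}\int a\,d\nu\le\alpha+o(1)$. Let $w(x)=\int f_z(x)\,\nu(dz)$, so that $w\le\Gamma$ and $\E_Pw(X)=1$. We conclude that
\[
1-\alpha-o(1)\le\E_P\big[w(X_{n+1})\,\U_T(\ch(X_{n+1}))\big]\le\Gamma\,\PP_P\{|\ch(X_{n+1})|>t\}+\frac{t}{2T}.
\]
Let $n\to\infty$ and then $T\to\infty$. \qed

\end{document}
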